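# Is a Gibbs sweep as cheap as a gradient?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse-mode automatic differentiation computes the gradient of a compute graph for a constant multiple of the cost of evaluating it. Luu et al. (2025) obtained the same guarantee for a Gibbs sweep over the $d$ parameters of a generalized linear model, and suggested extending their caching method to arbitrary graphs. We show that the guarantee does not extend, by caching or by any other method. Under the Orthogonal Vectors hypothesis, approximately simulating one sweep can take $d^{1-o(1)}$ times as long as one gradient. This happens from a distant start for logistic regression with a factored design, and from a stationary start for strongly log-concave targets. Unconditionally, given only local oracle access to a smooth target with condition number at most $\kappa\in[2,d]$, a sweep from stationarity needs $\widetilde\Omega(\sqrt{\kappa d})$ queries in the worst case. This covers every ordering of the coordinates and every method that moves a constant fraction of them by a constant amount while keeping its intermediate states approximately stationary. For that task, in random order and under enough coordinatewise smoothness, we match the bound up to an arbitrarily small power of $d$.

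## 1 INTRODUCTION

Hamiltonian Monte Carlo (HMC) can be automated because gradients are cheap. If a log density has a compute graph of size $S$, all $d$ of its partial derivatives cost $O(S)$ operations (Baur and Strassen, 1983). A naive Gibbs sweep evaluates the graph again for each coordinate, and costs about $dS$.

Luu et al. (2025) removed this factor of $d$ for generalized linear models (GLMs). Their sampler, CGGibbs, caches the $n$ linear predictors and completes a sweep in $O(nd)$ time, the cost of one gradient. Combining this with Gaussian convergence theory, they find that Gibbs has a $d^{1/4}$ advantage over HMC at fixed condition number. They close by suggesting that arbitrary compute graphs could be processed automatically for efficient Gibbs updates, in analogy with automatic differentiation.

Later work has enlarged the list of models with cheap coordinate updates (Luu et al., 2026), as was done earlier in optimization (Peng et al., 2016). Ascolani et al. (2024) assume such updates when they compare their dimension-free Gibbs rates with gradient-based methods. To our knowledge, nothing has excluded a general procedure that performs a sweep in $\widetilde O(S)$ time.

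Our first contribution excludes it under a standard hypothesis of fine-grained complexity. For logistic regression started far from the mode, the $O(nd)$ cost of CGGibbs cannot be improved by a polynomial factor, even when a factored design makes the gradient cost $\widetilde O(n+d)$ (Theorem 1). For general graphs, the overhead $d^{1-o(1)}$ persists at stationarity, for deterministic and random scans. It does so on strongly log-concave targets from which an independent draw costs $O(1)$ evaluations (Theorem 2).

Our second contribution needs no complexity assumption. Suppose that an algorithm may evaluate the log density and all of its derivatives at points of its choice. On targets with condition number at most $\kappa\in[2,d]$, it needs $\widetilde\Omega(\sqrt{\kappa d})$ queries in the worst case for any sweep that moves appreciably and stays approximately stationary (Theorem 3). At $\kappa=2$, an approximate draw from the target takes only $d^{o(1)}$ queries (OpenAI, 2026). One Gibbs sweep is therefore polynomially harder than the sampling problem it is meant to solve.

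Finally, the exponent in this bound is sharp for sufficiently smooth targets. We give an algorithm that performs such a sweep in random order with nearly $\sqrt{\kappa d}$ gradients (Theorem 5). It preserves the target exactly and approximates a Metropolis-within-Gibbs sampler one block at a time.

## 2 BACKGROUND

The target is $\pi(\theta)\propto e^{-U(\theta)}$ on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathrm{TV}$ for total variation distance. A tilde hides powers of $\log d$.

### 2.1 Gibbs sampling

A Gibbs update redraws one coordinate from its conditional law, and a *sweep* consists of $d$ updates. The deterministic update Gibbs sampler (DUGS) uses the order $1,\dots,d$. The *random permutation scan* uses a uniformly random order, and the *random scan* uses independent uniform indices. A *within-Gibbs* sampler replaces each conditional draw by a $\pi$-invariant kernel that changes only that coordinate. Slice sampling within Gibbs is an example.

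### 2.2 Condition numbers

For an integer $K\ge1$, let $\mathcal U_K(d,\kappa)$ be the set of $U\in C^{K+1}(\mathbb R^d)$ such that, everywhere,
$$
I\preceq\nabla^2U\preceq\kappa I,\qquad |\partial_j^kU|\le3\quad(1\le j\le d,\ 2\le k\le K+1).
$$
This class is favourable to Gibbs. Whatever the value of $\kappa$, each random scan update contracts the Kullback–Leibler (KL) divergence to $\pi$ by a factor $1-1/(3d)$ (Ascolani et al., 2024). The only remaining issue is what a sweep costs.

### 2.3 Compute graphs and Orthogonal Vectors

A compute graph is a directed acyclic graph of arithmetic operations, comparisons and fixed scalar functions. Its size is its number of edges. Running times refer to randomized algorithms on a word RAM.

In the Orthogonal Vectors (OV) problem, we are given $a_1,\dots,a_N$ and $b_1,\dots,b_n$ in $\{0,1\}^m$. We call $b_i$ a *partner* of $a_j$ if $a_j^\top b_i=0$. The task is to decide whether some $a_j$ has a partner.

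**Hypothesis (OVH).** For no $\epsilon>0$ can OV with $n=N$ and $m=\lceil\log^2N\rceil$ be solved with bounded error in time $O(N^{2-\epsilon})$.

OVH follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005). It also excludes time $O((Nn)^{1-\epsilon})$ for polynomially related $N$ and $n$, with $m=O(\log^2N)$. To see this, cut the lists of a balanced instance into pieces of sizes $N$ and $n$, and solve every pair of pieces with majority voting.

An algorithm *simulates a sweep* if it outputs $d$ pairs (index, new value) that can be coupled with a true Gibbs sweep as follows: with probability at least $2/3$, all indices agree and all values agree to within $d^{-2}$. For DUGS, the output is just the new state. A random start is supplied to precision $d^{-C}$, for any constant $C\ge2$ that the algorithm chooses, and the probability includes its randomness.

## 3 COMPUTE GRAPH LOWER BOUNDS

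The algorithms in this section see the whole graph and may process it in any way. All proofs are in the Supplementary Materials.

### 3.1 Generalized linear models

Consider binary regression with prior $\mathcal N(0,I_d)$ and $n$ observations. Suppose that the design is given as $X=BA^\top$, with inner dimension $O(\log^2d)$. Then $U$ and $\nabla U$ cost $\widetilde O(n+d)$ operations.

**Theorem 1.** *Assume OVH, fix $\alpha,\epsilon>0$, and let $n=\lceil d^\alpha\rceil$. No algorithm simulates a DUGS sweep from the point $(nd)^3\mathbf 1$ in time $O((nd)^{1-\epsilon})$ for all such logistic regressions. The same holds for probit regressions, even when $I\preceq\nabla^2U\preceq(1+1/(nd))I$.*

The proof makes the linear predictors after $j$ updates encode the inner products of $a_j$ with every $b_i$. A sweep then tests all pairs.

### 3.2 Stationary starts

Theorem 1 uses a distant start and a known order. For general graphs, neither is needed.

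**Theorem 2.** *Assume OVH. Fix $\alpha\ge1$, $\epsilon>0$, and any of the three scans. There is a family of potentials $U\in\mathcal U_1(d,d)$, given by compute graphs of size $\widetilde O(d^\alpha)$, such that:*

1. *each target satisfies $e^{-11}\le d\pi/d\gamma\le2$ for an explicit Gaussian $\gamma$ that can be sampled in $O(d)$ operations;*
2. *no algorithm simulates a sweep from $\theta\sim\pi$ in time $O(d^{1+\alpha-\epsilon})$ for the whole family.*

So the exponent in the naive cost $dS$ is optimal, although rejection sampling gives independent draws from these targets with $O(1)$ expected evaluations. The proof assigns a region of the state space to each $a_j$, and lowers the density there if $a_j$ has a partner. One evaluation of $U$ inspects one region, but a sweep passes through most of them.

**Related lower bounds.** Martens et al. (2012) and Bolte et al. (2023) limit extensions of automatic differentiation through reductions from matrix multiplication. Backurs et al. (2017) apply fine-grained hypotheses to empirical risk minimization. Those results concern the computation of a prescribed quantity. Here the algorithm only has to approximate a distribution, and it chooses its own randomness.

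## 4 QUERY COMPLEXITY

We now count evaluations of the target and allow unlimited computation between them. A *local query* at $\theta$ returns the germ of $U$ at $\theta$, and hence its value and all available derivatives.

The algorithm receives $\theta\sim\pi$ and an independent permutation $\sigma$, fixed or random, and returns $\theta'$. Let $z_t$ agree with $\theta'$ on coordinates $\sigma(1),\dots,\sigma(t)$ and with $\theta$ elsewhere. We call this an *$(\epsilon,\rho,c)$-valid sweep* if:

- **(V1)** $\mathrm{TV}(\mathrm{Law}(z_t),\pi)\le\epsilon$ for each $0\le t\le d$;
- **(V2)** $\mathbb E\,\#\{j:|\theta'_j-\theta_j|\ge c\}\ge\rho d$.

Every within-Gibbs sampler satisfies (V1) with $\epsilon=0$. Condition (V2) excludes samplers that barely move.

### 4.1 A lower bound for valid sweeps

**Theorem 3.** *Fix $K\ge1$, $c>0$ and $0\le2\epsilon<\rho\le1$. For all sufficiently large $d$, all $\kappa\in[2,d]$ and every law of $\sigma$, the following holds. If an algorithm uses at most $q$ local queries and performs an $(\epsilon,\rho,c)$-valid sweep for every $U\in\mathcal U_K(d,\kappa)$, then*
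$$
q\ge\frac{\sqrt{\kappa d}}{(\log d)^{19}}.
$$
*This remains true if $U$ is promised to be infinitely differentiable with minimizer $0$.*

**Corollary 4.** *For fixed $K$ and $\epsilon<1/3$, the same bound holds for drawing from the DUGS kernel with total variation error at most $\epsilon$ on average over $\theta\sim\pi$.*

The mechanism is easiest to see at $\kappa=2$, ignoring logarithms. A random function of unit amplitude on $\mathbb R^d$ can have a bounded Hessian and still decorrelate over distance $d^{1/4}$. A sweep covers that distance every $\sqrt d$ updates, so it meets $\sqrt d$ independent values of the function. To remain stationary, it must look at most of them.

**Comparison with sampling.** For $I\preceq\nabla^2U\preceq2I$ with known minimizer, OpenAI (2026) samples to TV error $1/10$ with $O(d^\delta)$ first-order queries, for every $\delta>0$. Theorem 3 thus separates sweeping from sampling on the same class. The lower bounds of Zhou and Suzuki (2026) and Zou and Wang (2026) also perturb a Gaussian by random fields and use a tilt to account for a warm start. They concern a single draw, and are subpolynomial at fixed $\kappa$.

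The HMC benchmark used by Luu et al. (2025) is $\widetilde O(\sqrt\kappa\,d^{1/4})$ gradients per sample (Apers et al., 2024). Our bound for one sweep is larger by a factor $d^{1/4}$, up to logarithms. This comparison is only indicative, since the HMC bound is proved for Gaussians.

### 4.2 A nearly matching algorithm

Split a uniformly random order into consecutive blocks of size $b$, the last possibly shorter. Fix a quadrature rule on $[0,1]$ with nodes $s_l$ and positive weights $\lambda_l$ that sum to one. Apply the following update to each block in turn.

**Algorithm 1 (update of block $B$ from state $\theta$).**

1. For $j\in B$, draw independent $h_j\sim\mathrm{Unif}[-\frac12,\frac12]$ and fair bits $x_j$. Put $h=\sum_jh_je_j$ and $y=\theta-\sum_jx_jh_je_j$. For $x'\in\{0,1\}^B$, write $y[x']=y+\sum_jx'_jh_je_j$, so that $\theta=y[x]$.
2. Using one gradient per node, compute $\widehat\Delta_j=h_j\sum_l\lambda_l\,\partial_jU(y+s_lh)$ for all $j\in B$.
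3. Draw $x'$ from the product law $\nu$ with $\nu(x'_j=1)=1/(1+e^{\widehat\Delta_j})$.
4. Move to $y[x']$ with probability $\min\{1,\ \pi(y[x'])\nu(x)/(\pi(y[x])\nu(x'))\}$. Otherwise stay at $\theta$.

We compare this with *Barker-within-Gibbs*. That sampler proposes a $\mathrm{Unif}[-\frac12,\frac12]$ increment to one coordinate and accepts it with probability $\pi(\mathrm{new})/(\pi(\mathrm{new})+\pi(\mathrm{old}))$ (Barker, 1965).

**Theorem 5.** *Fix $K\ge1$ and $0<\epsilon\le1/20$. Let $\kappa\in[2,d]$ and let $\sigma$ be uniform. The block size and quadrature rule can be chosen so that, for every $U\in\mathcal U_K(d,\kappa)$, Algorithm 1 preserves $\pi$ and performs an $(\epsilon,\frac16,\frac1{10})$-valid sweep with at most*
$$
C_{K,\epsilon}\,\sqrt{\kappa d}\,\Big(\frac d\kappa\Big)^{1/(4K)}e^{\sqrt{\log2d}}
$$
*evaluations of $U$ and $\nabla U$. At stationarity, its path through any one block is within TV distance $\epsilon$ of the Barker-within-Gibbs path.*

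For every $\delta>0$ and large enough $K$, Theorems 3 and 5 therefore agree up to a factor $O(d^\delta)$. The idea that a random block of about $\sqrt d$ coordinates is nearly a product is due to Lee (2023), who used it to parallelize Glauber dynamics for spin systems. Step 3 is related to the gradient-informed proposal of Livingstone and Zanella (2022).

## 5 DISCUSSION

The speedup of CGGibbs comes from the structure of the model. Under OVH, no compiler can provide it for every compute graph. Unconditionally, it cannot be recovered from calls to an automatic differentiation routine. These are asymptotic worst-case statements, and they do not conflict with the speedups observed on explicitly stored designs.

Some gaps remain. Theorem 5 needs a random order, and it approaches the lower bound only as $K$ grows. It also does not reproduce the joint law of an entire sweep. For drawing from the DUGS kernel itself, Corollary 4 leaves a gap between $\widetilde\Omega(\sqrt{\kappa d})$ and the naive $\widetilde O(d)$ queries when $\kappa$ is much smaller than $d$.

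# Supplementary Materials

## A Proofs

Notation is local to each subsection. Constants may depend on the parameters that the theorem fixes. In A.1–A.3, $d$ is sufficiently large.

### A.1 Proof of Theorem 1

Take an OV instance $a_1,\dots,a_{d-1}$, $b_1,\dots,b_n$ with $m=O(\log^2d)$. We may assume that no $b_i$ is zero, so that $a_0:=\mathbf 1$ has no partner. Put $L=\lceil\log d\rceil$, $R=(nd)^3$, and
$$
c_{ij}=2b_i^\top a_j-1\quad(0\le j<d),\qquad c_{id}=0,\qquad X_{ij}=\lambda(c_{i,j-1}-c_{ij}).
$$
Take $\lambda=5L$ for the logistic link and $\lambda=1/(2mnd)$ for the probit link. The matrix $X$ has a factorization of inner dimension $m+1$ that can be written down in $\widetilde O(n+d)$ time. Its entries satisfy $|X_{ij}|\le2m\lambda$.

Set all responses to $1$. Then $U(\theta)=|\theta|^2/2+\sum_i\varphi((X\theta)_i)$, where $\varphi$ is convex, decreasing and nonnegative. For both links, $\varphi(\eta)$ and $|\varphi'(\eta)|$ are $O(e^{-\eta})$ on $\eta\ge0$. On $\eta\le0$, we have $|\varphi'(\eta)|\ge1/2$ for the logistic link and $|\varphi'(\eta)|\ge|\eta|$ for the probit link. In both cases,
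$$
\lambda R/2\ge d,\qquad 2\lambda\,|\varphi'(-\lambda R/2)|\ge5L. \tag{1}
$$
For the probit link, $\varphi''\le1$ and $\|X\|^2\le nd(2m\lambda)^2=1/(nd)$, which gives the stated Hessian bound.

Consider the update of coordinate $j<d$, and suppose that $|\theta'_k|\le L$ for all $k<j$. At the value $\theta_j=t$, the $i$th linear predictor telescopes to
$$
\sum_{k<j}X_{ik}\theta'_k+X_{ij}t+\lambda Rc_{ij}.
$$
For $|t|\le3L$, the first two terms have total size at most $6m\lambda dL\le\lambda R/2$. The predictor is therefore at most $-\lambda R/2$ if $b_i$ is a partner of $a_j$, and at least $\lambda R/2$ otherwise.

**No partner.** If $a_j$ has no partner, the likelihood is at least $1/2$ on $|t|\le L$ and at most $1$ everywhere. Hence $\mathbb P(|\theta'_j|>L)=O(e^{-L^2/2})=o(1/d)$.

**First partner.** Let $j$ be the first index with a partner. Every partner $b_i$ has $c_{ij}=-1$ and $c_{i,j-1}\ge1$, so $X_{ij}\ge2\lambda$. By (1), the derivative of the conditional potential at $t=3L$ is at most $3L+o(1)-5L\le-L$. By convexity, it is at most $-L$ on all of $(-\infty,3L]$. Comparing the densities at $t$ and $t+L$ gives $\mathbb P(\theta'_j\le2L)\le e^{-L^2}$.

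Thus, with probability $1-o(1)$, the value $\max_{j<d}\theta'_j$ is at most $L$ on a negative instance and exceeds $2L$ on a positive one. Comparing its simulated value with $3L/2$ solves OV with error at most $1/3+o(1)$. This takes time $\widetilde O(n+d)+O((nd)^{1-\epsilon})$, contradicting OVH. ∎

### A.2 Proof of Theorem 2

We may assume $\epsilon<1$. Fix an integer $p\ge1$ with $3/(p+3)<\epsilon$. For a large integer $r$, put
$$
d=r^{p+3},\qquad D=d/r,\qquad N=\binom rp,\qquad n=\lceil d^\alpha\rceil.
$$
Take an OV instance of sizes $N$ and $n$. Index its first list as $(a_A)$, where $A$ ranges over the $p$-subsets of $\{1,\dots,r\}$. Call a set $A$ *marked* if $|A|=p$ and $a_A$ has a partner.

**The target.** Divide the coordinates into $r$ groups by residue modulo $r$, and let $w_k$ be the sum of group $k$. Write $w=W\theta$. The matrix $W$ has unit columns and $\|W\|^2=D$.

Fix a piecewise polynomial $C^2$ function $\beta:\mathbb R\to[0,1]$ that equals $0$ on $[-\frac12,\frac12]$ and $1$ outside $(-1,1)$. For a large constant $g$, put $\tau=g+\lceil\sqrt{2\log r}\rceil$ and $A(w)=\{k:w_k>\tau\}$. Define
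$$
V(w)=11\cdot\mathbf 1\{A(w)\text{ is marked}\}\prod_{k=1}^r\beta\Big(\frac{w_k-\tau}g\Big),\qquad U(\theta)=\frac{|\theta|^2+|w|^2}2+V(w).
$$
The product vanishes near every discontinuity of $A(w)$, so $V$ is $C^2$. By Lemma 6 below, we can choose $g$ so that $\|\nabla^2V\|\le1$. Then $I\preceq\nabla^2U\preceq(1+2D)I$ and $\partial_j^2U\le3$, so $U\in\mathcal U_1(d,d)$.

To evaluate $U$, compute $w$ and the bits $o_k=\mathbf 1\{w_k>\tau\}$, and test whether $\sum_ko_k=p$. Then form $\sum_Aa_A\prod_{k\in A}o_k$ and test it against each $b_i$. This is a graph of size $O(d+(N+n)m)=\widetilde O(d^\alpha)$.

Let $\gamma$ be the Gaussian obtained by omitting $V$. Its groups are independent with precision $I+\mathbf 1\mathbf 1^\top$, so it can be sampled in $O(d)$ operations. Under $\gamma$, the $w_k$ are independent $\mathcal N(0,D/(D+1))$ variables, and $\gamma(w_k>\tau-g)\le1/(2r)$. Thus $\gamma(V=0)\ge1/2$ and $\mathbb E_\gamma e^{-V}\in[\frac12,1]$. This proves part 1.

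**The test regions.** For a $p$-subset $A$, let
$$
C_A(u)=\{w:\ w_k\ge\tau+g+u\text{ for }k\in A,\ \ w_k\le\tau-g-u\text{ for }k\notin A\}.
$$
Gaussian tail estimates give $p_0:=\gamma(C_A(0))=r^{-p+o(1)}$ and $p_1:=\gamma(C_A(2/d))=(1-o(1))p_0$. Choose an integer $T$ with $100\le Tp_0\le200$. Put $H=\lfloor d/T\rfloor=r^{3+o(1)}$, and inspect the chain at times $H,2H,\dots,TH$.

If $A$ is marked, then $\pi(C_A(0))\le2e^{-11}p_0$. By stationarity, the chain lies in $C_A(0)$ at some inspection with probability at most $400e^{-11}<0.01$.

If no set is marked, then $\pi=\gamma$. Let $Y_A$ count the inspections at which the chain lies in $C_A(2/d)$, so $\mathbb EY_A=Tp_1$. Condition on the scan indices. For two inspection times $t<t'$, the pairs $(w_k(t),w_k(t'))$ are independent bivariate Gaussians, with some correlations $\rho_k$.

By the Hermite expansion, functions of $w(t)$ and $w(t')$ have correlation at most $\max_k|\rho_k|$. Lemma 7 gives $\mathbb E\sum_k|\rho_k|\le3r/D=o(p_1)$. The conditional means do not depend on the scan, so
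$$
\mathbb P(Y_A=0)\le\frac{\operatorname{Var}Y_A}{(Tp_1)^2}\le\frac1{Tp_1}+o(1)<0.02.
$$

**The reduction.** Draw $\theta\sim\pi$ by rejection from $\gamma$. With $O(\log d)$ trials and polylogarithmic precision, this produces the rounded start up to TV error $o(1)$ in time $\widetilde O(d^\alpha)$. Run the simulator and maintain the group sums. On the event that the simulation is accurate, they are correct to within $1/d$.

Say that $A$ is *seen* if the computed sums lie in $C_A(1/d)$ at some inspection. On a negative instance, each $A$ is seen with probability at least $2/3-0.03$. On a positive instance, a marked $A$ is seen with probability at most $1/3+0.02$.

Repeat independently $O(\log d)$ times, and answer yes if some $A$ is seen in fewer than half of the runs. By Hoeffding's inequality and a union bound, this solves OV with high probability in time $\widetilde O(d^{1+\alpha-\epsilon})$. Since $Nn=\Theta(d^{1+\alpha-3/(p+3)})$, this contradicts OVH. ∎

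**Lemma 6.** *The Hessian of $u\mapsto\prod_{k=1}^r\beta(u_k)$ has operator norm bounded independently of $r$ and $u$.*

*Proof.* Put $C=\sup|\beta''|$ and $x=\sum_k(1-\beta(u_k))$. Since $1-\beta\ge0$, Taylor's inequality gives $\beta'^2\le2C(1-\beta)$. The diagonal part of the Hessian has norm at most $C$. A product that omits two factors is at most $e^{2-x}$. The off-diagonal part therefore has Frobenius norm at most $e^{2-x}\sum_k\beta'(u_k)^2\le2Cxe^{2-x}\le2eC$. ∎

**Lemma 7.** *For each of the three scans and $t'-t\ge H$, we have $\mathbb E|\rho_k|\le2/D+e^{-\Omega(H/r)}$.*

*Proof.* Work within one group, with coordinates $\theta_1,\dots,\theta_D$ and sum $w$. We have $\mathbb E_\gamma[\theta_j\mid\theta_{-j}]=(\theta_j-w)/2$. Applied to $f=u_0w-\sum_iu_i\theta_i$, this conditional expectation replaces both $u_0$ and $u_j$ by their average.

To compute the conditional mean of $w(t')$ given the state at time $t$, start from $f=w$ and apply the intervening updates in reverse order. The coefficients stay nonnegative and sum to one. Since $\operatorname{Cov}(w,\theta_i)=\operatorname{Var}(w)/D$, the correlation is $u_0-(1-u_0)/D$. Its absolute value is at most $u_0+1/D$.

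If no coordinate repeats, then $u_0$ is halved at each update of the group. There are at least $H/(2r)$ such updates for DUGS. For a random permutation, the same holds except with probability $e^{-\Omega(H/r)}$, by the hypergeometric Chernoff bound.

For the random scan, each step gives $\mathbb E[u_0'\mid u]\le(1-\frac1{2r})u_0+\frac1{2rD}$. Hence $\mathbb Eu_0\le e^{-H/(2r)}+1/D$. ∎

### A.3 Proof of Theorem 3 and Corollary 4

We may assume $q<d$. Put $L=\log d$ and
$$
r=\max\Big\{\Big\lceil\frac d{\kappa-1}\Big\rceil,\lceil L^{21}\rceil\Big\},\quad \ell=r^{1/4}L^3,\quad H=\lceil\sqrt r\,L^8\rceil,\quad M=d^{K+5},\quad s=\lceil5(K+7)L\rceil.
$$
Then $L^{21}\le r\le d$. All estimates below are uniform in $\kappa$.

There are universal constants $C_0\ge1$ and $c_0>0$ and an $r\times d$ matrix $W$ with unit columns such that
$$
\|W\|^2\le C_0d/r,\qquad |Wx|\ge|x|/2\ \text{ whenever }x\text{ has at most }c_0r/L\text{ nonzero entries}. \tag{2}
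$$
Indeed, a matrix of independent uniform $\pm r^{-1/2}$ entries has both properties with probability $1-o(1)$ (Vershynin, 2018, Theorem 4.4.5; Baraniuk et al., 2008, Theorem 5.2). Fix such a matrix.

**The random field.** We use a smoothed form of the random partitions of Datar et al. (2004). Let $\beta:\mathbb R\to[0,1]$ be smooth and $1$-periodic, with $|\beta^{(k)}|\le C_ks^k$. Require $\beta=0$ within distance $1/(8s)$ of $\mathbb Z$, and $\beta=1$ at distance at least $1/(4s)$ from $\mathbb Z$.

For $i\le M$ and $l\le s$, independently draw $g_{il}$ uniformly from the sphere of radius $\sqrt r$ in $\mathbb R^r$, and $\omega_{il}$ uniformly from $[0,1]$. Draw independent fair signs $\xi_{i,z}$ for $z\in\mathbb Z^s$. For $w\in\mathbb R^r$, define
$$
\mathrm{cell}_i(w)=\big(\lfloor g_{il}^\top w/\ell+\omega_{il}\rfloor\big)_{l\le s},\qquad f_i(w)=\prod_{l\le s}\beta(g_{il}^\top w/\ell+\omega_{il}),
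$$
$$
F(w)=M^{-1/2}\sum_{i\le M}\xi_{i,\mathrm{cell}_i(w)}f_i(w).
$$
Each $f_i$ vanishes near its cell boundaries. So $F$ is smooth, and its germ at $w$ is determined by the $M$ signs in the last display. We call these *the signs at $w$*.

By Lemma 8 below, the following properties hold with probability $1-o(1)$.

- **(F1)** If $|w-w'|\ge2\ell$, then $\mathrm{cell}_i(w)=\mathrm{cell}_i(w')$ for at most $r$ indices $i$.
- **(F2)** If $|w|\le2d$, then $M^{-1}\sum_if_i(w)^2\ge1/4$.
- **(F3)** If $|w|\le2d$, $|v|=1$ and $0\le k\le K+1$, then $|\partial_v^kF(w)|\le C\sqrt{rL}\,(s^2/\ell)^k$.

Fix $(g,\omega)$ so that (F1) and (F2) hold, and (F3) holds with probability $1-o(1)$ over $\xi$.

**The target.** Let $\chi:\mathbb R^r\to[0,1]$ be a smooth radial function that equals $1$ for $2\ell\le|w|\le d$ and vanishes for $|w|\le\ell$ and $|w|\ge2d$. Choose it so that its $k$th derivatives in unit directions are $O(\ell^{-k})$. With $\tau=1/(2C_0)$, define
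$$
V=L\chi F,\qquad U_\xi(\theta)=\tfrac12|\theta|^2+\tfrac\tau2|W\theta|^2+V(W\theta).
$$
On (F3), Leibniz's rule gives, for unit $v$ and $2\le k\le K+1$,
$$
|\partial_v^kV|\le CL\sqrt{rL}\,s^4/\ell^2=O(L^{-1/2})\le\tau.
$$
Hence $I\preceq\nabla^2U_\xi\preceq(1+d/r)I\preceq\kappa I$. Since $W$ has unit columns, $U_\xi\in\mathcal U_K(d,\kappa)$. Its minimizer is $0$. If (F3) fails, we stop the algorithm after $q$ queries and allow any output.

Let $\gamma$ be the Gaussian obtained by omitting $V$. Under $\gamma$, the covariance of $w=W\theta$ has eigenvalues $\mu/(1+\tau\mu)$, where $\mu$ ranges over the eigenvalues of $WW^\top$. Its norm is at most $1/\tau$, and its trace is at least $d/(1+d/(2r))\ge2r/3$. Since $\ell^2=o(r)$, Gaussian concentration gives, for an independent copy $w'$,
$$
\mathbb P_\gamma(\chi(w)\ne1)+\mathbb P_\gamma(|w-w'|<2\ell)\le e^{-\Omega(r)}. \tag{3}
$$

**The information in the start.** The input $\theta\sim\pi_\xi$ depends on all the signs. We handle this by the standard device of a planted law. Put $Z_\xi=\mathbb E_\gamma e^{-V}$ and $\bar Z=\mathbb E_\xi Z_\xi$. With $x_i(w)=L\chi(w)f_i(w)/\sqrt M$, we have
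$$
1\le\mathbb E_\xi e^{-V(w)}=\prod_i\cosh x_i(w)\le e^{L^2/2}.
$$
Moreover, $\mathbb E_\xi e^{-V(w)-V(w')}$ is the product of the two separate expectations, times a factor $1+\tanh x_i(w)\tanh x_i(w')\le e^{L^2/M}$ for each shared cell. By (F1) and (3),
$$
\mathbb E_\xi Z_\xi^2\le e^{L^2r/M}\bar Z^2+e^{2L^2-\Omega(r)}=(1+o(1))\bar Z^2.
$$
Let $\mathbb P$ be the law under which $\xi$ is fair and $\theta\sim\pi_\xi$. Let $\mathbb Q$ have density $e^{-V(W\theta)}/\bar Z$ relative to fair signs and an independent $\theta\sim\gamma$. Extend both laws by $\sigma$ and the algorithm's randomness. Then
$$
\mathrm{TV}(\mathbb P,\mathbb Q)=\tfrac12\,\mathbb E_\xi|Z_\xi/\bar Z-1|=o(1). \tag{4}
$$
Under $\mathbb Q$, given $\theta$, the signs are independent. Those at $W\theta$ have means $-\tanh x_i(W\theta)$, and all others are fair.

**Stationary points have negative field.** Let $A_\xi=\{z:F(Wz)\le-L/16\}$. The $\mathbb Q$-law of $\theta$ is at most $e^{L^2/2}\gamma$. So by (3), $\chi(W\theta)=1$ with $\mathbb Q$-probability $1-o(1)$. For such $\theta$, (F2) and the bound $\tanh x\ge x/2$ on $[0,1]$ give
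$$
\mathbb E_{\mathbb Q}[F(W\theta)\mid\theta]\le-L/8,\qquad\operatorname{Var}_{\mathbb Q}(F(W\theta)\mid\theta)\le1.
$$
Chebyshev's inequality and (4) yield $\mathbb E_\xi\pi_\xi(A_\xi)=1-o(1)$. Applying (V1) on the event (F3), we obtain, uniformly in $t$,
$$
\mathbb P(z_t\notin A_\xi)\le\epsilon+o(1). \tag{5}
$$

**Points far from the queries do not.** Call the images under $W$ of the start and of the query points *exposed*. There are at most $q+1$ exposed points. Call a time $t$ *fresh* if $Wz_t$ is at distance at least $2\ell$ from all of them.

Reveal the signs at each exposed point as it is reached. These signs determine the oracle's answers. Under $\mathbb Q$, condition on $\theta$, $\sigma$, the algorithm's randomness and the revealed signs. Then all $z_t$ are determined. By induction over the queries, the unrevealed signs are still independent and fair.

At a fresh time, (F1) shows that the revealed terms contribute at most $(q+1)r/\sqrt M\le1$ in absolute value to $F(Wz_t)$. The remaining sum has mean zero and variance at most one. Hence
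$$
\mathbb Q(t\text{ is fresh and }z_t\in A_\xi)\le(L/16-1)^{-2}=o(1).
$$
Together with (4) and (5), this gives
$$
\mathbb P(t\text{ is fresh})\le\epsilon+o(1). \tag{6}
$$

**Conclusion.** Put $\eta=(\rho-2\epsilon)/2$. Take expectations in Lemma 9, and use (6) and (V2):
$$
\tfrac12(\rho-\eta-o(1))\,d-(q+2)H\le(\epsilon+o(1))(d+1).
$$
Therefore $q+2\ge\eta d/(3H)$. Since $r\le3(d/\kappa)L^{21}$, the right side is $\Omega(\sqrt{\kappa d}/L^{18.5})$. This proves the theorem. ∎

*Proof of Corollary 4.* Since $\partial_j^2U\le3$, every conditional density is at most $\sqrt{3/(2\pi)}<0.7$. A Gibbs update thus moves by at least $c$ with probability at least $1-1.4c$. An approximation with average TV error $\epsilon$ is therefore $(\epsilon,1-1.4c-\epsilon,c)$-valid. For $\epsilon<1/3$ and small enough $c$, Theorem 3 applies. ∎

**Lemma 8.** *Properties (F1)–(F3) hold with probability $1-o(1)$ over $(g,\omega,\xi)$.*

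*Proof.* For (F1), take a $1/(2\sqrt r)$-net of the unit sphere with at most $(1+4\sqrt r)^r\le d^r$ points. Suppose that $|w-w'|\ge2\ell$, and let $v_0$ be the net point nearest to the direction of $w-w'$. If $w$ and $w'$ share their $i$th cell, then $|g_{il}^\top v_0|\le1$ for all $l\le s$.

For fixed $v_0$, the variable $g_{il}^\top v_0$ converges in law to $\mathcal N(0,1)$ as $r\to\infty$. So this event has probability at most $0.8^s\le1/(Md^2)$. It occurs for $r$ or more indices $i$ with probability at most $d^{-2r}$. A union bound over the net proves (F1).

The quantities in (F2) and (F3) are Lipschitz in $(w,v)$, with deterministic constants $d^{O(1)}$. It suffices to control them, with slack, on a net of $e^{O(rL)}$ points.

For (F2), the random shifts give $\mathbb Ef_i(w)^2\ge(1-1/(2s))^s\ge1/2$. By Hoeffding's inequality, the average is at least $1/3$ except with probability $e^{-M/18}$. This is enough for the union bound.

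For (F3), the product rule gives
$$
|\partial_v^kf_i(w)|\le C(s/\ell)^k\Big(\sum_{l\le s}|g_{il}^\top v|\Big)^k.
$$
Put $a_k=(s^2/\ell)^k$. Each fixed moment of $g_{il}^\top v$ is bounded uniformly in $r$. For fixed $(w,v)$, the variables $\xi_{i,\mathrm{cell}_i(w)}\partial_v^kf_i(w)$ are therefore independent and centred, with variance $O(a_k^2)$ and absolute value $O(r^{k/2}a_k)$. Bernstein's inequality gives
$$
|\partial_v^kF(w)|\le Ca_k\big(\sqrt u+r^{k/2}u/\sqrt M\big)
$$
except with probability $2e^{-u}$. Take $u$ to be a sufficiently large multiple of $rL$. Then $r^ku\le M$, so the first term dominates, and the union bound applies. ∎

**Lemma 9.** *Fix $\eta>0$ and let $N=\#\{j:|\theta'_j-\theta_j|\ge c\}$. For large $d$, any $\theta,\theta',\sigma$ and any set of at most $q+1\le d$ exposed points, the number of fresh times is at least $\frac12(N-\eta d)-(q+2)H$.*

*Proof.* For $0\le t\le d-H$, the *window* from $t$ to $t+H$ consists of updates $t+1,\dots,t+H$. Call it *mobile* if at least $\eta H$ of these updates have size at least $c$. All but $2H$ updates lie in exactly $H$ windows. Double counting shows that at least $N-2H-\eta d$ windows are mobile.

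Fix a residue of $t$ modulo $H$, so that the corresponding windows involve disjoint coordinates. Assign each time that is not fresh to an exposed point within distance $2\ell$ of $Wz_t$. Each mobile window with no fresh endpoint then defines an edge in a multigraph on the exposed points. We claim that there are fewer than $2(q+1)$ edges.

Suppose not. Repeatedly deleting vertices of degree at most two leaves a nonempty subgraph of minimum degree at least three. Breadth-first search in this subgraph finds a cycle of length $k\le2\log_2d+2$, where loops and double edges count as cycles.

Let $x$ be the sum of the vectors $\pm(z_{t+H}-z_t)$ along this cycle, with signs given by the direction of traversal. The exposed points cancel, so $|Wx|\le4\ell k$. The summands have disjoint supports, so $|x|^2\ge k\eta Hc^2$. Also, $x$ has at most $kH=O(\sqrt rL^9)\le c_0r/L$ nonzero entries. By (2),
$$
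k\ge\frac{\eta c^2H}{64\ell^2}\ge\frac{\eta c^2L^2}{64},
$$
which contradicts $k=O(L)$. This proves the claim.

Summing over the $H$ residues, at least $N-\eta d-2(q+2)H$ mobile windows have a fresh endpoint. Each time is an endpoint of at most two windows, and the lemma follows. ∎

### A.4 Proof of Theorem 5

Use the composite Gauss–Legendre rule with $R$ equal panels and $K$ nodes per panel. By Taylor's theorem, its error on a function $\varphi\in C^K[0,1]$ is at most $CR^{-K}\sup|\varphi^{(K)}|$.

**Invariance.** Suppose that, given $\sigma$, a block starts from $\theta\sim\pi$. Given $(\sigma,y,h)$, the bits $x$ then have law $\mu(x)\propto\pi(y[x])$. The proposal $\nu$ depends only on $(\sigma,y,h)$, so Step 4 is an independence Metropolis step for $\mu$. It preserves $\pi$. By induction, the state at the start of every block has law $\pi$ and is independent of $\sigma$.

**Comparison with Barker-within-Gibbs.** Let $x^*$ be the result of one Gibbs sweep for $\mu$ over the bits, started from $x$. The increments $(1-2x_j)h_j$ are independent, uniform on $[-\frac12,\frac12]$, and independent of $\theta$. This sweep is therefore exactly Barker-within-Gibbs on $B$.

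Let $\Delta_j$ be the change in $U(y[x])$ when bit $j$ goes from $0$ to $1$, and put
$$
\delta=\frac18\,\mathbb E\sum_{j\in B}(\Delta_j-\widehat\Delta_j)^2.
$$
Two Bernoulli laws whose log odds differ by $u$ have KL divergence at most $u^2/8$. Every intermediate state of the bit sweep has law $\mu$. By the chain rule, the KL divergence of the law of $(x,x^*)$ from $\mu\otimes\nu$ is at most $\delta$ on average over $(\sigma,y,h)$.

By Pinsker's inequality, the average TV distance between these two laws is at most $\sqrt{\delta/2}$. Taking second marginals gives $\mathbb E\,\mathrm{TV}(\mu,\nu)\le\sqrt{\delta/2}$. Step 4 rejects with probability $\mathrm{TV}(\mu\otimes\nu,\nu\otimes\mu)\le2\,\mathrm{TV}(\mu,\nu)$. The two block paths, jointly with $\sigma$, are thus within TV distance
$$
3\sqrt{\delta/2}. \tag{7}
$$

**Bounding $\delta$.** We have $\Delta_j=h_j\int_0^1\partial_jU(\theta+(s-x_j)h_je_j)\,ds$. Applying the quadrature rule to this integral costs an error $O(R^{-K})$. At a node $s$, the algorithm instead evaluates the derivative at
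$$
y+sh=\theta+ve_j+u,\qquad v=(s-x_j)h_j,\qquad u=\sum_{k\in B\setminus\{j\}}(s-x_k)h_ke_k.
$$
It remains to bound the mean square of $E=\partial_jU(\theta+ve_j+u)-\partial_jU(\theta+ve_j)$.

Attach the variables $(h,x)$ to positions in the block. Fix one position, and condition on $(h,x)$ and on the coordinates in the other positions. The coordinate $j$ in the fixed position is then uniform on at least $d-b+1$ indices, and independent of $\theta$. Our choice of $b$ will make this number at least $d/2$.

By convexity and $|v|\le1/2$, we have $\pi(z-ve_j)\le\pi(z)e^{|\nabla U(z)|_\infty/2}$. Substituting $z=\theta+ve_j$ and averaging over $j$ gives
$$
\mathbb E E^2\le\frac2d\int e^{|\nabla U(z)|_\infty/2}\,\mathbb E_u|\nabla U(z+u)-\nabla U(z)|^2\,\pi(dz).
$$
Since $U$ is convex with a $\kappa$-Lipschitz gradient,
$$
|\nabla U(z+u)-\nabla U(z)|^2\le2\kappa\big(U(z+u)-U(z)-u^\top\nabla U(z)\big).
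$$
Given the set $B\setminus\{j\}$, the entries of $u$ are independent, centred and bounded by $1/2$. Add them one at a time and use $\partial_k^2U\le3$. This shows that the bracket has expectation at most $3(b-1)/8$.

To bound the exponential weight, note that
$$
1=\mathbb E_\pi e^{U(z)-U(z-te_j)}\ge e^{-3t^2/2}\,\mathbb E_\pi e^{t\,\partial_jU(z)}\qquad(t\in\mathbb R).
$$
So $\mathbb E_\pi e^{t|\nabla U|_\infty}\le2d\,e^{3t^2/2}$ for $t>0$. Jensen's inequality with $t=\sqrt{\log2d}$ gives
$$
\mathbb E_\pi e^{|\nabla U|_\infty/2}\le\Gamma:=e^{\frac54\sqrt{\log2d}}.
$$
Hence $\mathbb EE^2\le2\Gamma\kappa(b-1)/d$. The quadrature weights are positive and sum to one, so
$$
\delta\le C\Big(bR^{-2K}+\frac{\Gamma\kappa\,b(b-1)}d\Big).
$$
Choose $b=\lceil c_1\epsilon\sqrt{d/(\Gamma\kappa)}\,\rceil$ and $R=\lceil C_1(b/\epsilon^2)^{1/(2K)}\rceil$, with $c_1$ small and $C_1$ large. Then (7) is at most $\epsilon$. This proves the claim about block paths. It also proves (V1), because every intermediate Barker state has law $\pi$. The number of evaluations is at most
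$$
\lceil d/b\rceil(KR+2)\le C_{K,\epsilon}\sqrt{\Gamma\kappa d}\,(d/\kappa)^{1/(4K)},
$$
and $\sqrt\Gamma\le e^{\sqrt{\log2d}}$.

**Movement.** For an increment $|v|\le1/2$, the KL divergence of $\pi$ from $\pi(\cdot+ve_j)$ is $\mathbb E_\pi[U(\theta+ve_j)-U(\theta)]\le3/8$. By Pinsker's inequality, the stationary Barker acceptance probability is at least
$$
\frac12\int\min\{\pi(\theta),\pi(\theta+ve_j)\}\,d\theta\ge\frac12\Big(1-\sqrt{3/16}\Big)>0.28.
$$
The increment has size at least $1/10$ with probability $0.8$. So each position of the Barker sweep moves by at least $1/10$ with probability greater than $0.22$. For Algorithm 1, this probability is at least $0.22-\epsilon\ge1/6$, which proves (V2). ∎
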